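# The ω-Condition Number: Exact Characterization and Best Explicit Formulae for Low Rank Updating

Claude

*Autonomous unpublished manuscript*

**Key words and phrases:** ω-condition number, low rank update, generalized Jacobian, projected Newton method, solvability by radicals

**AMS subject classifications:** 15A12, 65F35, 90C25, 90C32

## Abstract

Nonsmooth Newton methods leave a choice of weights $\gamma$ in a generalized Jacobian $A+U\operatorname{Diag}(\gamma)U^T$, where $U$ is $n\times t$. Jung, Torregrosa-Belén and Wolkowicz state an explicit formula for the weights that minimize $\omega$, the ratio of the arithmetic and geometric means of the eigenvalues. We show that their formula needs an orthogonality hypothesis, and we prove a theorem that holds for every $U$ and allows bounds on $\gamma$.

For nonnegative weights, as in generalized Jacobians, we obtain: (i) an explicit formula, needing no factorization, that is always within a factor $\min\{1+t/n,\,1+t/(e(n-t))\}<2$ of optimal; (ii) a lower bound, matching up to the exponent $1-1/n$, for all deterministic methods that use fewer than $n-t$ products with $A$; and (iii) a projected Newton method that reaches relative accuracy $\epsilon$ in $O(t^{1/5}\log(1/\epsilon))$ steps, independently of the data.

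For unrestricted weights we give the exact formula for $t=2$, and show that no formula in radicals exists for $t=3$. For $t\ge20$, no formula in radicals comes within any constant factor of the optimum.

## 1 Introduction

The cost of a nonsmooth Newton step depends on which generalized Jacobian is selected. For projections onto polyhedra, the regularized candidates have the form
$$A(\gamma)=A+U\operatorname{Diag}(\gamma)U^T,\qquad A\succ0,\quad U=[u_1,\dots,u_t]\in\mathbb R^{n\times t},\quad 1\le t<n,$$
with $\gamma\in[0,1]^t$; see [7, Example 3.1]. In this paper we study the choice of $\gamma$ that minimizes the *ω-condition number*
$$\omega(M)=\frac{\operatorname{tr}(M)/n}{\det(M)^{1/n}}$$
of $M=A(\gamma)$. We characterize the minimizer, and we determine how close an explicit formula can come to it.

### 1.1 Background and Preliminaries

The measure $\omega$ was used by Dennis and Wolkowicz [4] for quasi-Newton updates and by Kaporin [8] for conjugate gradients. Recent work on $\omega$-optimal scaling is in [5]. Low rank modifications that minimize the classical condition number $\kappa$ are studied in [6].

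The closest work is that of Jung, Torregrosa-Belén and Wolkowicz [7]. For unit columns, their rank $t$ theorem [7, Theorem 3.5] states that the minimizer over $\{\gamma:A(\gamma)\succ0\}$ is
$$\gamma^\circ_i=\frac1{n-t}\Big(\operatorname{tr}A-\sum_{j=1}^t\frac1{G_{jj}}\Big)-\frac1{G_{ii}},\qquad G:=U^TA^{-1}U. \tag{1.1}$$
The proof replaces $\det(I+\operatorname{Diag}(\gamma)G)$ by $\prod_i(1+\gamma_iG_{ii})$. This identity requires $G$ to be diagonal, and the conclusion can fail otherwise (Example 2.1). Their rank one theorem is unaffected.

For $t\ge2$, the problem on $[0,1]^t$ is left open in [7]. Two substitutes are proposed there, without a bound on the resulting $\omega$. They are the projections onto the box of $\gamma^\circ$ and of $\gamma^{\rm apr}_i=\operatorname{tr}(A)/(n-t)$.

After homogenization, the box constrained problem is a convex log-determinant problem, related to D-optimal design; see [9] and the overview in [10]. The general bound for damped proximal Newton steps is proportional to the initial objective gap [16], here $O(t)$. Path following gives bounds of order $\sqrt t$ times a logarithm [13, 17].

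### 1.2 Notation

We write $\mathbf 1$ for the vector of ones, $e_i$ for the unit vectors, and $\Gamma=\operatorname{Diag}(\gamma)$. Matrices carry the trace inner product and the Frobenius norm. For symmetric $Z$, the matrices $|Z|$ and $Z_+$ are defined through the eigenvalues.

The columns of $U$ are nonzero, but may be dependent. By rescaling $\gamma_i$ we assume $\|u_i\|=1$, unless stated otherwise. A *box* is a set
$$\mathcal B=\{\gamma\in\mathbb R^t: l\le\gamma\le b\},\qquad -\infty\le l_i\le0<b_i\le\infty,$$
and $\Pi_i$ is the projection onto $[l_i,b_i]$. We call $\gamma\in\mathcal B$ *feasible* if $A(\gamma)\succ0$. We put $\omega(\gamma)=\omega(A(\gamma))$ for feasible $\gamma$, and $\omega(\gamma)=\infty$ otherwise. Finally, $\omega^*=\inf\omega(\gamma)$.

### 1.3 Outline and Main Results

Section 2 proves the rank $t$ theorem for every $U$ and every box (Theorem 2.2). It identifies the range of validity of (1.1), and solves the box constrained problem explicitly when $G$ is diagonal.

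Section 3 treats nonnegative weights. It contains the explicit formula (Theorem 3.1), its optimality among matrix-free methods (Theorem 3.2), and the $O(t^{1/5}\log(1/\epsilon))$ iteration bound (Theorem 3.3).

Section 4 shows that the exact optimum has no formula in radicals (Theorem 4.1), and that without the sign restriction even approximate formulae fail to exist (Theorem 4.2). Section 5 concludes.

## 2 Optimal Conditioning with an Arbitrary Low Rank Update

### 2.1 Preliminaries

The function $\omega$ is a positive linear function divided by a positive concave one. Hence it is pseudoconvex, and first order conditions on a convex set are sufficient for optimality [4]. Since $\operatorname{tr}M\ge\lambda_{\max}$ and $\det M\le\lambda_{\min}\lambda_{\max}^{n-1}$, we have
$$\omega(M)\le\kappa(M)\le(n\,\omega(M))^n. \tag{2.1}$$

**Example 2.1 (Failure of (1.1) and of its projection).** Let $A=\operatorname{Diag}(4,1,1,\epsilon)$, $u_1=e_1$, $u_2=(2e_1+e_2)/\sqrt5$ and $u_3=e_4$. The numbers $1/G_{ii}$ are $4,\frac52,\epsilon$, so $\gamma^\circ=(-\frac92,-3,-\frac12-\epsilon)$. Then $\operatorname{tr}A(\gamma^\circ)=-2$, and $\gamma^\circ$ is not feasible.

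The projection of $\gamma^\circ$ onto $[0,1]^3$ is $0$. As $\epsilon\downarrow0$ we have $\omega(0)\to\infty$, while $\omega((0,0,1))$ stays bounded.

For feasible $\gamma$, define
$$r_i(\gamma)=\frac1{u_i^TA(\gamma)^{-1}u_i}-\gamma_i .$$
If $\gamma\ge0$, then $A_i:=A(\gamma)-\gamma_iu_iu_i^T\succeq A$, and the Sherman–Morrison formula gives
$$r_i(\gamma)=\frac1{u_i^TA_i^{-1}u_i}\ \ge\ r_i(0)=\frac1{G_{ii}}>0. \tag{2.2}$$
If $U$ has full column rank, put $C=G^{-1}$. From $A(\gamma)A^{-1}U=U(I+\Gamma G)$ we get, for all feasible $\gamma$,
$$U^TA(\gamma)^{-1}U=(C+\Gamma)^{-1}. \tag{2.3}$$

For $r\in\mathbb R^t$, define $\mu(r)$ and the *water-filling map* $\Phi$ by
$$n\mu(r)=\operatorname{tr}A+\sum_i\Pi_i(\mu(r)-r_i),\qquad \Phi_i(r)=\Pi_i(\mu(r)-r_i). \tag{2.4}$$
The right side of the first equation is piecewise linear in $\mu$, with slopes in $[0,t]$. Since $t<n$, the root is unique, and it is found by sorting the breakpoints. Both $\mu$ and $\Phi$ are nonincreasing in each $r_j$. For $\mathcal B=\mathbb R^t$ we have $\gamma^\circ=\Phi(r(0))$.

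### 2.2 The Rank $t$ Update

**Theorem 2.2 (Rank $t$ update).** *For every $A\succ0$, every $U$ and every box, the value $\omega^*$ is attained, and all minimizers give the same matrix $A(\gamma)$. A feasible $\gamma$ is a minimizer if, and only if,*
$$\gamma=\Phi(r(\gamma)). \tag{2.5}$$

*Proof.* Choose a unit vector $z$ with $U^Tz=0$. Then $z^TA(\gamma)z=z^TAz$ for all $\gamma$. By (2.1), the eigenvalues of the matrices $A(\gamma)$ with $\omega(\gamma)\le\omega(0)$ lie in a fixed compact subset of $(0,\infty)$. The set $\{A(\gamma):\gamma\in\mathcal B\}$ is a polyhedron, hence closed. So the minimum is attained.

By the equality case of Minkowski's determinant inequality, the midpoint of two optimal matrices has smaller $\omega$ unless they are proportional. Testing with $z$ shows that they are then equal.

Let $\mu=\operatorname{tr}A(\gamma)/n$. Then
$$n\,\frac{\partial\log\omega}{\partial\gamma_i}=\frac1\mu-\frac1{\gamma_i+r_i(\gamma)},$$
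which has the sign of $\gamma_i-(\mu-r_i(\gamma))$. The first order conditions are therefore $\gamma_i=\Pi_i(\mu-r_i(\gamma))$ for all $i$. Together with $n\mu=\operatorname{tr}A+\sum_i\gamma_i$, they are equivalent to (2.5). ∎

Thus (1.1) is one fixed point step for (2.5), started at $\gamma=0$.

**Corollary 2.3.** *Let $\gamma^*$ be a minimizer.*

1. *If $G$ is diagonal, then $\gamma^*=\Phi(r(0))$, for every box.*
2. *If $\mathcal B=\mathbb R^t$ and $\gamma^\circ>0$, then $\gamma^\circ$ is optimal if, and only if, $G$ is diagonal.*
3. *If $\gamma^*\ge0$, then $\gamma^*\le\Phi(r(0))$. If $U$ has full column rank, then $\gamma^*\ge\Phi(\operatorname{diag}C)$.*
4. *If $\mathcal B=\mathbb R^2$ and $U$ has rank two, then, with $\tau=\operatorname{tr}A-\operatorname{tr}C$,*
$$\gamma_i^*=\frac{\tau+\sqrt{\tau^2+4n(n-2)C_{12}^2}}{2(n-2)}-C_{ii},\qquad i=1,2.$$

*Proof.*

1. By (2.3), $r(\gamma)=r(0)$ for all feasible $\gamma$.

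2. By the first order conditions, $\gamma^\circ$ is optimal exactly when $r(\gamma^\circ)=r(0)$. Fix $i$, and let $J$ be the set of the other indices. By (2.2) and the Woodbury formula,
$$\frac1{r_i(0)}-\frac1{r_i(\gamma^\circ)}=G_{iJ}\big(\operatorname{Diag}(\gamma^\circ_J)^{-1}+G_{JJ}\big)^{-1}G_{Ji}.$$
This vanishes exactly when $G_{Ji}=0$.

3. Use (2.5) and the monotonicity of $\Phi$. The first bound follows from (2.2). For the second, $((C+\Gamma)^{-1})_{ii}\ge1/(C_{ii}+\gamma_i)$ gives $r_i(\gamma)\le C_{ii}$.

4. Both diagonal entries of $(C+\Gamma^*)^{-1}$ equal $1/\mu$. Hence both diagonal entries of $C+\Gamma^*$ equal some $s>0$, and $\mu=(s^2-C_{12}^2)/s$. Now $n\mu=\tau+2s$ becomes $(n-2)s^2-\tau s-nC_{12}^2=0$. The product of the roots is nonpositive, so $s$ is the larger root. ∎

**Remark 2.4.** Let $\mathcal B=\mathbb R^t$ and $A=BB^T+\epsilon I$ with $B\ne0$. Suppose that the columns of $U$ are independent modulo $\operatorname{range}(B)$. Then $G\succeq(c/\epsilon)I$ for some $c>0$, so $C=O(\epsilon)$. For small $\epsilon$, Item 3 gives $0<\Phi(\operatorname{diag}C)\le\gamma^*\le\gamma^\circ$, a bracket of width $O(\epsilon)$. In this regime (1.1) is accurate, and Theorems 3.1 and 3.3 also apply to the unrestricted problem.

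## 3 Optimal Conditioning for Generalized Jacobians

Throughout this section $l=0$. Generalized Jacobians correspond to $b=\mathbf 1$ before the columns are normalized.

### 3.1 An Explicit Formula

Define
$$\theta=\frac{(1-t/n)^{n/t}}{n-t},\qquad \rho=1+t\theta\ \le\ \min\Big\{1+\frac tn,\ 1+\frac t{e(n-t)}\Big\}<2 .$$

**Theorem 3.1.** *For every $A\succ0$, all nonzero columns $u_i$, not necessarily normalized, and all upper bounds $b$, the weights*
$$\hat\gamma_i=\min\Big\{b_i,\ \theta\,\frac{\operatorname{tr}A}{\|u_i\|^2}\Big\} \tag{3.1}$$
*satisfy $\omega(\hat\gamma)\le\rho\,\omega^*$.*

*Proof.* Rescale so that $\operatorname{tr}A=1$ and $\|u_i\|=1$. We have
$$\det A(\gamma)=\det A\sum_{S\subseteq\{1,\dots,t\}}\det(G_{SS})\prod_{i\in S}\gamma_i, \tag{3.2}$$
and all coefficients are nonnegative.

Fix $\gamma\in\mathcal B$ and $S$. Let $S'=\{i\in S:\hat\gamma_i=\theta\}$ and $k=|S'|$. For $i\in S\setminus S'$ we have $\gamma_i\le b_i=\hat\gamma_i$. Apply the arithmetic-geometric mean inequality to the $\gamma_i$, $i\in S'$, together with $n-k$ copies of $1/(n-k)$. This gives
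$$\prod_{i\in S}\frac{\gamma_i}{\hat\gamma_i}\le\theta^{-k}\prod_{i\in S'}\gamma_i\le(1+\mathbf 1^T\gamma)^n\,\phi(k),\qquad \phi(k):=\frac{(n-k)^{n-k}}{n^n\theta^k}.$$
The function $\log\phi$ is convex on $[0,t]$, and $\phi(0)=\phi(t)=1$. Hence $\phi(k)\le1$, and (3.2) gives
$$\det A(\gamma)\le(1+\mathbf 1^T\gamma)^n\det A(\hat\gamma).$$
Therefore $\omega(\hat\gamma)\le(1+\mathbf 1^T\hat\gamma)\,\omega(\gamma)\le\rho\,\omega(\gamma)$. ∎

Formula (3.1) multiplies $\gamma^{\rm apr}$ by $(1-t/n)^{n/t}$ before projecting, so it has the same cost.

### 3.2 Optimality among Matrix-Free Methods

Formula (3.1) uses no products with $A$, while $n$ products determine $A$ completely. We now show that $n-t-1$ products give essentially no better guarantee than none. The proof uses a resisting oracle in the sense of [12].

**Theorem 3.2.** *Fix $n>t$ and $\mathcal B=[0,1]^t$. Consider a deterministic method that is given $U$ and $\operatorname{tr}A$, evaluates at most $n-t-1$ adaptively chosen products $Av$, and returns $\gamma\in\mathcal B$. For every $\delta>0$ there is an instance, with independent unit columns, on which*
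$$\omega(\gamma)\ge(\rho^{1-1/n}-\delta)\,\omega^*.$$

*Proof.* All matrices $A$ below have trace one. We proceed through three claims.

**Claim 1:** There is a $U$ with independent unit columns for which the set $\mathcal A$ of trace one matrices $A\succ0$ satisfying
$$\omega(\gamma)/\omega(0)>(1+\mathbf 1^T\gamma)^{1-1/n}-\delta\quad\text{for all }\gamma\in[0,1]^t \tag{3.3}$$
is nonempty and relatively open.

The left side of (3.3) is $(1+\mathbf 1^T\gamma)\det(I+\Gamma G)^{-1/n}$. For $G=\mathbf 1\mathbf 1^T$ this equals $(1+\mathbf 1^T\gamma)^{1-1/n}$. Take $A$ diagonal with $A_{11}$ near $1$, and then take independent unit vectors $u_i$ sufficiently near $e_1$. This makes $G$ as close to $\mathbf 1\mathbf 1^T$ as we wish. The claim follows from continuity and compactness of the box.

We fix this $U$. We may assume that the method makes exactly $q=n-t-1$ orthonormal queries. Write $V_j=[v_1,\dots,v_j]$ for the first $j$ of them, and $V=V_q$.

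**Claim 2:** For some $A\in\mathcal A$, the run of the method on $A$ leaves $[U,AV]$ with independent columns.

Suppose that $[U,AV_{j-1}]$ has independent columns, with span $\mathcal L\ne\mathbb R^n$. Since $V_{j-1}^TAV_{j-1}$ is invertible,
$$\operatorname{range}(AV_{j-1})+V_{j-1}^\perp=\mathbb R^n.$$
So there is a unit vector $z\in V_{j-1}^\perp\setminus\mathcal L$. Choose a unit vector $v'\perp V_j$, and put
$$E=zv_j^T+v_jz^T-(z^Tv_j)(v_jv_j^T+v'v'^T).$$
Then $EV_{j-1}=0$, $Ev_j=z$ and $\operatorname{tr}E=0$. For a suitable small $s$ we have $A+sE\in\mathcal A$ and $(A+sE)v_j\notin\mathcal L$. The earlier answers are unchanged, and hence so are the first $j$ queries. Induction on $j$ proves the claim.

**Claim 3:** There is a trace one matrix $A'\succeq0$ with $A'V=AV$ and $\det(A'+U\Gamma U^T)=c\prod_i\gamma_i$, where $c>0$.

Since $t+q<n$, the argument above gives a unit vector $z\perp V$ outside $\operatorname{range}[U,AV]$. Let $A''=AV(V^TAV)^{-1}V^TA$. Then $A''\preceq A$ and $A''\ne A$, so $\operatorname{tr}A''<1$. Put $A'=A''+(1-\operatorname{tr}A'')zz^T$. We can write $A'=FF^T$ with $[F,U]$ square and invertible. The claim holds with $c=\det[F,U]^2$.

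The method returns the same $\gamma$ on all the positive definite matrices $A_s=(1-s)A'+sA$, $0<s\le1$. Let $\bar\theta=\mathbf 1^T\gamma/t$. If $\bar\theta\ge\theta$, then (3.3) proves the theorem on the instance $A$.

Otherwise, compare $\gamma$ with $\mathbf 1/(n-t)\in\mathcal B$ on $A_s$. As $s\downarrow0$, the ratio of their $\omega$ values tends to
$$\frac{(1+t\bar\theta)(1-t/n)}{\prod_i((n-t)\gamma_i)^{1/n}}\ \ge\ \frac{(1+t\bar\theta)(1-t/n)}{((n-t)\bar\theta)^{t/n}},$$
where division by zero gives $\infty$. The right side decreases for $\bar\theta\le1/(n-t)$, and equals $\rho$ at $\bar\theta=\theta$. So $A_s$ is the required instance for small $s$. ∎

Claim 1 also shows that the worst case ratio of $\gamma^{\rm apr}$ is at least $(n/(n-t))^{1-1/n}$. For $t=n-1$ this is $n^{1-1/n}$, whereas the ratio of (3.1) stays below $2$.

### 3.3 Convergence to the Exact Optimum

Rescale so that $\operatorname{tr}A=n$. For $x=(x_0,\dots,x_t)$ put
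$$M(x)=x_0A+\sum_{i\ge1}x_iu_iu_i^T,\qquad f(x)=\operatorname{tr}M(x)-\log\det M(x).$$
This is the convex function of Byrd and Nocedal [2]. Let
$$x^0=(1,\min\{1,b_1\},\dots,\min\{1,b_t\}),$$
$$P=\{x:\ 0\le x\le x^0,\ \ x_i\le b_ix_0\text{ whenever }b_i<\infty\}.$$
The quadratic model of $f$ at $x$ is
$$Q_x(y)=\nabla f(x)^T(y-x)+\tfrac12(y-x)^T\nabla^2f(x)(y-x).$$
We use projected Newton steps of constant length $\eta$:
$$y^k\in\operatorname*{argmin}_{y\in P}Q_{x^k}(y),\qquad x^{k+1}=(1-\eta)x^k+\eta y^k,\qquad \gamma^k_i=x^k_i/x^k_0. \tag{3.4}$$
Each step is a convex quadratic program in $t+1$ variables. It needs only $G$, because $\det M(x)=\det(A)\,x_0^{n-t}\det(x_0I+\operatorname{Diag}(x_1,\dots,x_t)G)$.

**Theorem 3.3.** *Let $\eta=1/m$, where $m=\lceil320\,t^{1/5}\rceil$. For all $A,U,b$ and all $k\ge0$, we have $\gamma^k\in\mathcal B$ and*
$$\log\frac{\omega(\gamma^k)}{\omega^*}\le\frac{2t}n(1-\eta)^k.$$

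The proof rests on the fact that a step with large eigenvalues increases a bounded energy. This idea comes from maximum flow algorithms [3, 11]. Vladu [18] uses it for a cube root iteration bound for M-matrices. We reach the exponent $1/5$ by combining it with the bound $x^k\ge(1-\eta)^kx^*$, which holds because $x^0$ dominates the minimizer $x^*$.

We first locate $x^*$. For $x\in P$ with $x_0>0$,
$$f(x)\ge n+n\log\omega(M(x)),\quad\text{with equality when }\operatorname{tr}M(x)=n. \tag{3.5}$$
Let $\gamma^*$ be a minimizer and $\mu^*=\operatorname{tr}A(\gamma^*)/n\ge1$. By (2.2) and (2.5), $\gamma_i^*\le\mu^*$. Thus $x^*=(1,\gamma^*)/\mu^*$ lies in $P$, and by (3.5) it minimizes $f$ on $P$. Define
$$\Psi(x)=\nabla f(x)^T(x-x^*)\ \ge\ f(x)-f(x^*),\qquad N(x)=-\min_{y\in P}Q_x(y).$$

**Lemma 3.4.** *Let $x\in P$ with $x_0>0$ and $M(x^*)\preceq R\,M(x)$, and let $0<\eta\le1/3$. Let $y$ minimize $Q_x$ on $P$, and put $d=y-x$ and $x^+=x+\eta d$. Let $z_j$ be the eigenvalues of $Z=M(x)^{-1/2}M(d)M(x)^{-1/2}$, and set*
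$$w_j=\frac{\eta z_j}{1+\eta z_j},\qquad S=\sum_jz_j^2|w_j|.$$
*Then, for every $\sigma\in[0,1]$:*

1. $\frac12\|Z\|^2\le N(x)\le2\Psi(x)$;
2. $\Psi(x^+)\le(1-\eta+8\eta\sigma)\Psi(x)+\eta R\sum_j|z_j|(|w_j|-\sigma)_+$;
3. $N(x^+)\ge(1-\eta)\big(N(x)+\frac12S-12\eta\Psi(x)\big)$.

*Proof.* Since $M(y)\succeq0$, all $z_j\ge-1$. Write $\Psi=\Psi(x)$, $g=-\nabla f(x)^Td$, and
$$\Lambda=M(x)^{-1/2}M(x^*)M(x)^{-1/2}-I.$$
Optimality of $y$ gives $\nabla Q_x(y)^T(y-p)\le0$ for all $p\in P$. Taking $p=x$ and $p=x^*$ yields
$$\|Z\|^2\le g,\qquad a:=g+\langle Z,\Lambda\rangle\ge\Psi+\|Z\|^2. \tag{3.6}$$

*Item 1.* We have $N(x)=g-\frac12\|Z\|^2\ge\frac12\|Z\|^2$. Since $s-\log(1+s)\le s^2$ for $s\ge-\frac12$,
$$f(x^*)\le f(x+d/2)\le f(x)-\tfrac12g+\tfrac14\|Z\|^2=f(x)-\tfrac12N(x).$$

*Item 2.* Let $W=\eta Z(I+\eta Z)^{-1}$. Then $(I+\eta Z)^{-1}=I-\eta Z+\eta ZW$. Also,
$$\Psi(x)=\operatorname{tr}M(x-x^*)-n+\operatorname{tr}\big(M(x)^{-1}M(x^*)\big),\qquad \operatorname{tr}M(d)=\operatorname{tr}Z-g.$$
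These identities give
$$\Psi(x^+)=\Psi-\eta a+\eta\langle ZW,I+\Lambda\rangle. \tag{3.7}$$

Let $\lambda_j>-1$ be the eigenvalues of $\Lambda$. Optimality of $x^*$ gives
$$\Psi\ge(\nabla f(x)-\nabla f(x^*))^T(x-x^*)=\sum_j\frac{\lambda_j^2}{1+\lambda_j}.$$
Put $\Theta=(\Lambda-I)_+$. Comparing eigenvalues one at a time, we get
$$I+\Lambda\preceq2I+\Theta,\qquad 0\preceq\Theta\preceq RI,\qquad \operatorname{tr}\Theta\le\Psi,\qquad\|\Lambda-\Theta\|^2\le2\Psi.$$
Using $|Z|\preceq Z+2I$ and (3.6),
$$\begin{aligned}\langle\Theta,|Z|\rangle&\le\langle\Lambda,Z\rangle-\langle\Lambda-\Theta,Z\rangle+2\Psi\\&\le(a-g)+\|Z\|^2+\tfrac14\|\Lambda-\Theta\|^2+2\Psi\ \le\ a+3\Psi.\end{aligned}$$
Moreover, $0\preceq ZW\preceq\sigma|Z|+|Z|(|W|-\sigma I)_+$, and $2\operatorname{tr}(ZW)\le\frac{2\eta}{1-\eta}\|Z\|^2\le\|Z\|^2$. Hence
$$\langle ZW,I+\Lambda\rangle\le\|Z\|^2+\sigma(a+3\Psi)+R\sum_j|z_j|(|w_j|-\sigma)_+.$$
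Substitute this in (3.7). The coefficient of $a$ is $-\eta(1-\sigma)\le0$, so (3.6) gives
$$\Psi(x^+)\le(1-\eta+4\eta\sigma)\Psi+\eta\sigma\|Z\|^2+\eta R\sum_j|z_j|(|w_j|-\sigma)_+.$$
Finally, $\|Z\|^2\le4\Psi$ by Item 1.

*Item 3.* We evaluate the model at $x^+$ at the same point $y$. Since $y-x^+=(1-\eta)d$ and $1/(1+\eta z_j)=1-w_j$,
$$\begin{aligned}\frac{-Q_{x^+}(y)}{1-\eta}&=g-\eta\sum_jz_j^2(1-w_j)-\frac{1-\eta}2\sum_jz_j^2(1-w_j)^2\\&=N(x)+\sum_jz_j^2\Big(w_j-\frac\eta2-\frac{1-\eta}2w_j^2\Big).\end{aligned}$$
The last bracket is at least $\frac12|w_j|-3\eta$. This is clear for $0\le w_j<1$. For $w_j<0$ it follows from $|w_j|\le\frac32\eta$ and $(1-\eta)w_j^2\le\frac12\eta$. Using $\|Z\|^2\le4\Psi$ again completes the proof. ∎

*Proof of Theorem 3.3.* Put $\pi_j=(1-\eta)^j$ and $\eta'=\eta/(1-\eta)$. We have $x^j\in P$ and $x^j\ge\pi_jx^0\ge\pi_jx^*$. So $\gamma^j\in\mathcal B$, and Lemma 3.4 applies at step $j$ with $R=1/\pi_j$.

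Let $\psi_j$, $\nu_j$ and $s_j$ denote the values of $\Psi$, $N$ and $S$ at step $j$, each divided by $t\pi_j$. By (3.5), it suffices to show that $\psi_j\le2$ for all $j$.

Since $M(x^*)\preceq M(x^0)$, we have $\Psi(x^0)\le\operatorname{tr}M(x^0)-n\le t$, that is, $\psi_0\le1$. Assume that $\psi_j\le2$ for $j\le k$.

**Claim 1:** On any set of at most $m$ consecutive indices in $[0,k]$, we have $\sum s_j\le64$.

In the lemma, all eigenvalues of $W$ lie in $[-1,1]$. So Item 2 with $\sigma=1$ gives $\psi_{k+1}\le2(1+7\eta)/(1-\eta)\le\frac52$. By Item 1, $0\le\nu_j\le5$ for $j\le k+1$. Item 3 gives $s_j\le2(\nu_{j+1}-\nu_j)+48\eta$, and summing proves the claim.

**Claim 2:** For $j\le k$,
$$\psi_{j+1}-\psi_j\le\eta'\min\Big\{4\,(\eta's_j/\pi_j)^{1/2},\ \ 16\,(\eta'^2s_j\,t\pi_j)^{1/3}\Big\}.$$

Let $z_i,w_i$ be the numbers of the lemma at step $j$. They satisfy $|w_i|\le\eta'|z_i|$. For the second bound, take $\sigma=\max_i|w_i|$ in Item 2. The sum there vanishes, and $\sigma^3\le\eta'^2s_jt\pi_j$.

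This also gives the first bound when $s_j=0$. Otherwise, Item 2 and $(|w|-\sigma)_+\le w^2/(4\sigma)$ give
$$\psi_{j+1}-\psi_j\le\eta'\Big(16\sigma+\frac{\eta's_j}{4\sigma\pi_j}\Big).$$
Take $\sigma=\frac18(\eta's_j/\pi_j)^{1/2}$. If this exceeds one, Item 2 with $\sigma=1$ gives the smaller bound $16\eta'$.

**Claim 3:** $\psi_{k+1}\le2$.

Let $J$ be the largest index with $\pi_J\ge t^{-2/5}$. For $i\ge0$, consider the blocks of indices
$$I_i^-=\big(J-(i+1)m,\ J-im\big],\qquad I_i^+=\big(J+im,\ J+(i+1)m\big],$$
each intersected with $[0,k]$. On $I_i^-$ we have $\pi_j\ge e^it^{-2/5}$, and on $I_i^+$ we have $\pi_j\le e^{-i}t^{-2/5}$. Claims 1 and 2 and Hölder's inequality give
$$\sum_{j\in I_i^-}(\psi_{j+1}-\psi_j)\le32\,\eta'^{3/2}m^{1/2}\,t^{1/5}e^{-i/2}\le33\,\eta\, t^{1/5}e^{-i/2},$$
$$\sum_{j\in I_i^+}(\psi_{j+1}-\psi_j)\le64\,\eta'^{5/3}m^{2/3}\,t^{1/5}e^{-i/3}\le66\,\eta\, t^{1/5}e^{-i/3}.$$
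Since $33/(1-e^{-1/2})+66/(1-e^{-1/3})<320$, we obtain $\psi_{k+1}\le1+320\,\eta\, t^{1/5}\le2$. ∎

## 4 Limits of Explicit Formulae

Let $\mathbb K$ be the field of real algebraic numbers that are solvable by radicals. For fixed $n$ and $t$, a *formula in radicals* is a finite program without loops that acts on the entries of $A$ and $U$. It may use constants from $\mathbb K$, the four arithmetic operations, $k$-th roots of nonnegative numbers, and branching on signs.

This class includes Cholesky factorization, (1.1), (2.4), (3.1), and the formula in Corollary 2.3, Item 4. It does not include a general spectral decomposition.

Galois obstructions to exact optimization appear in [1, 14], and spectrahedra without rational points appear in [15]. We use the fact that a transitive subgroup of $S_5$ whose order is divisible by $3$ contains $A_5$, and so is not solvable.

### 4.1 Exact Formulae

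**Theorem 4.1.** *For $t=3$ and $n=6$, no formula in radicals gives the minimizer, either on $\mathbb R^3$ or on $[0,1]^3$.*

*Proof.* First let $\mathcal B=\mathbb R^3$. Take $v=(1,2,3)^T$, $A=\frac13I_6+(vv^T\oplus0)$ and $U=[e_1,e_2,e_3]$. At the minimizer $\gamma^*$, put $D=\frac13I+\Gamma^*$, $H=D+vv^T$ and $\mu=\operatorname{tr}A(\gamma^*)/6$. Then $(H^{-1})_{ii}=1/\mu$ and $6\mu=15+\operatorname{tr}D$.

Let $h=H^{-1}v$, $\xi=1-v^Th$ and $x_i=D_{ii}/\mu$. Then $Dh=\xi v$, and the diagonal of $H^{-1}H=I$ gives $x_i=1-h_iv_i$. Consequently,
$$\sum_ix_i=2+\xi,\qquad \mu(4-\xi)=15,\qquad x_i(1-x_i)=\frac{\xi(4-\xi)v_i^2}{15}.$$
If $\xi=0$, then $\mu=15/4$, one $x_i$ is $0$, and the other two are $1$. For that index $i$, the equation $(H^{-1})_{ii}=1/\mu$ gives $\mu=2v_i^2-14$, an integer. Hence $\xi\ne0$.

Put $c_0=2\xi+1$ and $c_i=2x_i-1$. Since $c_0=c_1+c_2+c_3$,
$$\Big(\sum_{i=0}^3c_i^4-2\sum_{i<j}c_i^2c_j^2\Big)^2-64\prod_{i=0}^3c_i^2=0.$$
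Substitute $c_i^2=1-\frac4{15}\xi(4-\xi)v_i^2$ for $i\ge1$. The left side becomes $\frac{256}{1125}\xi^3q(\xi)$, where
$$q(\xi)=\xi(\xi+1)(11\xi+31)(\xi-79)(7\xi-53)-6(19\xi-1)(3\xi+13)(\xi+21).$$
Thus $q(\xi)=0$. The reductions of $q$ are as follows.

- Modulo $17$, $q$ has no root.
- Modulo $13$, $q\equiv-\xi(\xi^4+2\xi^3+8\xi^2-\xi-6)$, and the quartic is irreducible.
- Modulo $7$, $q\equiv\xi(5\xi^3+5\xi^2+\xi+4)$, and the cubic is irreducible.

The first two show that $q$ is irreducible over $\mathbb Q$. By Hensel's lemma, the third gives an irreducible cubic factor over $\mathbb Q_7$. So $3$ divides the order of the Galois group. Therefore $\xi\notin\mathbb K$, whence $\mu\notin\mathbb K$ and $\gamma^*\notin\mathbb K^3$. But a formula in radicals maps rational data into $\mathbb K^3$.

For the box, replace $A$ by $A(\bar\gamma)\succ0$, with $\bar\gamma$ rational and slightly below $\gamma^*$. The minimizer becomes $\gamma^*-\bar\gamma\in(0,1)^3$. ∎

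### 4.2 Approximate Formulae

The next result shows that Theorem 3.1 has no analogue for unrestricted weights.

**Theorem 4.2.** *Let $n>t\ge20$ and $\mathcal B=\mathbb R^t$. For every formula in radicals $\gamma(A,U)$, the ratio $\omega(\gamma(A,U))/\omega^*$ is unbounded on the instances with $A\succ0$ and $U$ of full column rank.*

*Proof.* Normalizing the columns is itself a formula in radicals, so we may use columns of any length.

**Claim 1:** Let $J=I_5\oplus(-I_5)$. There are a real $\alpha\notin\mathbb K$ and a symmetric $L\in\mathbb K^{10\times10}$ such that $L+\alpha J\succeq0$, and such that $L+yJ\succeq-O(\epsilon)I$ implies $y=\alpha+O(\epsilon)$.

Let $p(x)=x(x^2-1)(x^2-4)-1$. Modulo $5$ it is the irreducible polynomial $x^5-x-1$. Modulo $11$ its only roots are $5$ and $-3$, both simple, so its Galois group contains a $3$-cycle. Thus no root of $p$ lies in $\mathbb K$. The signs of $p$ at $-2,-\frac32,0,\frac12,1,3$ show that its roots are real and satisfy
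$$\alpha_1<\alpha_2<0<\alpha_3<\tfrac12<\alpha_4<\alpha_5.$$
Put $\alpha=\alpha_3$ and $a_j=(1,\alpha_j,\dots,\alpha_j^4)^T$. For $s\in\{0,\frac12\}$, form the Hermite matrices
$$H_s(y)=\sum_{j=1}^5(s-\alpha_j)(y-\alpha_j)\,a_ja_j^T.$$
Their coefficients are symmetric in the roots, hence rational.

The pencil $H_0(y)\oplus H_{1/2}(y)$ is congruent, by a fixed matrix, to the diagonal pencil with entries $(s-\alpha_j)(y-\alpha_j)$. All these entries are nonnegative at $y=\alpha$. Two of them are $-\alpha(y-\alpha)$ and $(\frac12-\alpha)(y-\alpha)$, which bound $y-\alpha$ from both sides. Five slopes are positive and five are negative. So a congruence over $\mathbb K$ brings the rational pencil to the form $L+yJ$, and the claim follows.

We now define the instances. Let $Y=[I_5,Q]$, where $Q=I_5-\frac25\mathbf 1\mathbf 1^T$ is orthogonal and has no zero entry. For diagonal $D=D'\oplus D''$, the equation $YDY^T=0$ means $D'Q=-QD''$. Hence
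$$YDY^T=0\iff D\in\mathbb RJ. \tag{4.1}$$
The matrix $K=\begin{bmatrix}Y&Y\\I_{10}&-I_{10}\end{bmatrix}$ has rank $15$. Append five rational rows to obtain an invertible matrix $\bar K$. For $\epsilon>0$, set
$$U_0=\big(\epsilon^{-n-1}I_5\oplus I_{10}\oplus\epsilon^{n+3}I_5\big)\bar K,\qquad U=\begin{bmatrix}U_0\oplus I_{t-20}\\0\end{bmatrix},$$
$$\hat A=\epsilon I_5\oplus(L+\epsilon I_{10})\oplus I_{n-15},\qquad A=\hat A+\epsilon^{-2n-7}UU^T.$$
The least singular value of $U$ is at least a constant times $\epsilon^{n+3}$, so $A\succ0$ for small $\epsilon$.

Write $\beta=\gamma+\epsilon^{-2n-7}\mathbf 1$ and $D=\operatorname{Diag}(\beta_j+\beta_{j+10})_{j\le10}$. Then $A(\gamma)=\hat A+U\operatorname{Diag}(\beta)U^T$. Its $(n,n)$ entry is $1$, and its first two diagonal blocks are
$$\epsilon I_5+\epsilon^{-2n-2}YDY^T\qquad\text{and}\qquad L+\epsilon I_{10}+D. \tag{4.2}$$

**Claim 2:** If $\omega(\gamma(\epsilon))=O(\omega^*)$ as $\epsilon\downarrow0$, then $D_{11}\to\alpha$.

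First take $\beta_j=\beta_{j+10}=\alpha J_{jj}/2$ for $j\le10$, and $\beta_j=0$ for $j>20$. This gives the matrix
$$\epsilon I_5\oplus(L+\alpha J+\epsilon I_{10})\oplus I_{n-15}+O(\epsilon^2).$$
Hence $\omega^*=O(1/\epsilon)$, by (2.1).

For $\gamma=\gamma(\epsilon)$, (2.1) now gives $\kappa(A(\gamma))=O(\epsilon^{-n})$. Since the $(n,n)$ entry is $1$, we get $A(\gamma)=O(\epsilon^{-n})$. The first block in (4.2) then gives $YDY^T=O(\epsilon)$, so $D=D_{11}J+O(\epsilon)$ by (4.1). The second block is positive definite, and Claim 1 yields $D_{11}=\alpha+O(\epsilon)$.

**Claim 3:** If $\gamma(\epsilon)$ is produced by a formula in radicals, then any finite limit of $D_{11}$ lies in $\mathbb K$.

Consider the functions given, for small $\epsilon>0$, by convergent Puiseux series $\sum_{j\ge j_0}c_j\epsilon^{j/k}$ with $c_j\in\mathbb K$. They form a field that is closed under roots of nonnegative elements, and each of them has constant sign near $0$. The entries of $A$ and $U$ belong to this field. Hence the formula follows a single branch for small $\epsilon$, and $D_{11}$ belongs to the field as well. A finite limit is then its constant coefficient.

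Since $\alpha\notin\mathbb K$, Claims 2 and 3 show that the ratio cannot be bounded. ∎

## 5 Conclusion

The $\omega$-optimal low rank update is a fixed point of a water-filling map. The formula of [7] is the first step of that map, and it is exact when the columns of $U$ are $A^{-1}$-orthogonal. For general columns, the sign restriction on the weights decides what a formula can achieve. Without it, formulae in radicals have no finite guarantee once $t\ge20$. With it, (3.1) has the guarantee $\rho<2$, which is essentially the best possible for deterministic methods using fewer than $n-t$ products with $A$.

Some questions remain. We do not know the least $t$ for which Theorem 4.2 holds, or whether Theorem 3.2 extends to randomized methods. Theorem 3.3 counts exactly solved quadratic programs, and does not cover minimizers with negative entries. We have not optimized its constant or tested the method numerically.
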